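# Estimating Age Densities From Serial Covariate Samples, Without a Reference Sample

Claude

*Autonomous unpublished manuscript*

The age density of a population is commonly estimated from cheap covariates, such as fish length, by calibration against individuals of known age. We show that the reference sample can be dispensed with if the covariates are collected over time. We assume that recruitment is a bounded transform of a Gaussian process of known, noninteger smoothness $s$. Survival and the covariate distributions given age are unknown, sufficiently smooth, and constant over time; mixtures of these distributions are identifiable; and survival stays positive up to a known maximum age. Suppose that $m$ covariate values are recorded per lifespan, for a number of lifespans growing like a small power of $m$. Then the age density can be estimated with mean squared error of order $m^{-2s/(2s+3)}$. The exponent depends neither on the ill-posedness of the calibration equation nor on the dimension of the covariate. Under a further differentiability condition it cannot be improved, even if growth and survival are known. In analytic models, $N$ covariate values spread over time thus give a polynomial rate with no aged individuals, whereas $N$ values taken at one date give at best a logarithmic rate with an infinite reference sample.

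KEY WORDS: Age composition; Blind deconvolution; Calibration; Identifiability; Ill-posed problem; Length-frequency analysis; Mixture model; Optimal rate.

## 1. INTRODUCTION

Ageing a fish is slow and destructive, whereas measuring its length is neither. Elmore, Hall, and Troynikov (2006), hereafter EHT, asked how the density $g$ of age, $V$, might be estimated in a population where only a covariate $U$ is recorded. If $P_v$ denotes the distribution of $U$ given $V=v$, then $U$ has distribution

$$F=\int g(v)P_v\,dv. \tag{1}$$

EHT estimated $P_v$ from a reference sample of aged fish, taken from another population, and then inverted (1).

Three obstacles confront any method of this kind. The reference sample is expensive, and in the theory and simulations of EHT its size is what limits accuracy. The two populations must share $P_v$, although their environments differ. And (1) can be severely ill-posed. If length is normally distributed about a growth curve, then rates are logarithmic even when $P_v$ is known (Carroll and Hall 1988; Fan 1991).

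Age, however, has a property that other latent variables lack: it increases at unit speed. Let $R(t)$ be the rate of recruitment at date $t$, and $S(v)$ the probability of surviving to age $v$. Take the maximum age as the unit of time. The age density and covariate distribution at date $t$ are then

$$g_t(v)=\frac{R(t-v)S(v)}{\int_0^1R(t-u)S(u)\,du},\qquad F_t=\int_0^1 g_t(v)P_v\,dv. \tag{2}$$

Mortality that varies with date but not with age cancels from (2). We observe only random draws from $F_t$ at a succession of dates. No individual is aged or measured twice, abundance is not observed, and $R$, $S$, and $P_v$ are all unknown and nonparametric.

We show that random fluctuation in recruitment removes all three obstacles. The main conditions are that $S$ and $P_v$ be smooth in $v$, that $S(1)>0$, that mixtures of the $P_v$ be identifiable, and that $R$ be a bounded transform of a Gaussian process of smoothness $s$. The covariate distributions then determine $P_v$ and every $g_t$ (Theorem 4). With $m$ observations per lifespan and a slowly lengthening record, $g_t$ can be estimated at the mean squared rate $m^{-2s/(2s+3)}$ (Theorem 1). This holds however quickly the singular values of the operator in (1) decay. If $P_v$ has a density that is suitably differentiable in $v$, then knowing $S$ and $P_v$ would not improve the rate (Theorem 2). If that density is analytic in $v$, then sampling at a single date permits only a logarithmic rate (Theorem 3).

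The idea of following cohorts through successive length samples is an old one in fisheries science. It underlies the methods of Pauly and David (1981) and Fournier, Sibert, Majkowski, and Hampton (1990), which use parametric growth models. Epidemiologists exploit the same structure in back-calculation (Brookmeyer and Gail 1988) and in inference from viral loads (Hay et al. 2021), with a kernel that is supplied externally or modeled parametrically. We know of no previous nonparametric identification theorem or convergence rate for (2) with all three components unknown.

Nonparametric work on (1) includes that of Troynikov and Robertson (2005) and, under the name of target shift, that of Nguyen, du Plessis, and Sugiyama (2016), Kim, Zhang, Zhao, and Tian (2024), and Liu and Guo (2026). It requires labeled data. Likewise, theory for inverse problems with an unknown operator requires a noisy observation of that operator (Efromovich and Koltchinskii 2001; Hoffmann and Reiss 2008). Identification without labels has been obtained from several measurements with independent errors (Hall and Zhou 2003; Hu and Schennach 2008; Gassiat, Le Corff, and Lehéricy 2022). Here one scalar covariate suffices.

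The closest mathematical relative of our problem is blind multichannel identification (Xu, Liu, Tong, and Kailath 1995), in which finite discrete filters are recovered from their responses to a common input. That method rests on linear relations between the outputs. The unknown, time-varying denominator in (2) destroys those relations, and we use a different argument.

## 2. METHODOLOGY

### 2.1 Overview

Put $\mathcal I=[0,1]$, and let $m$ and $\tau$ be positive integers. The data are $U_1,\dots,U_{m\tau}$. Given $R$ they are independent, and $U_i$ has distribution $F_{i/m}$. The covariate may take values in $\mathbb R^p$ or in any standard Borel space.

Fix functions $\psi_1,\psi_2,\dots$, with $|\psi_j|\le1$, whose integrals determine every finite signed measure. Indicators of rational orthants will do in $\mathbb R^p$. Define

$$\Psi=(1,2^{-1}\psi_1,2^{-2}\psi_2,\dots),\qquad k(v)=\int\Psi\,dP_v,\qquad h(v)=S(v)k(v).$$

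These take values in the Hilbert space $\ell_2$, whose norm we write as $\|\cdot\|$. The leading coordinate of $h$ is $S$. For a scalar function $\rho$, let $(\rho*h)(t)=\int_0^1\rho(t-v)h(v)\,dv$, and put

$$y=R*h,\qquad Y=R*S,\qquad z=y/Y.$$

Then $z(t)=\int\Psi\,dF_t$, which is a regression function that can be estimated directly. A dot denotes a derivative. A prime marks a competing model $(h',R')$, with $S'$, $k'$, $Y'$, $z'$, and $g'_t$ defined accordingly.

Two identities drive the method. First, differentiation gives

$$Y(t)\dot z(t)-(R*\dot h)(t)=R(t)h(0)-R(t-1)h(1)-\dot Y(t)z(t). \tag{3}$$

Given $h$ and preliminary estimates of smooth averages of $R$, we can therefore recover $R(t)$ as one of three coefficients in a linear expansion. The cost is that of estimating one derivative of $z$.

Second, suppose that recruitment after date $x$ were multiplied by $1+\theta$. Then $z(t)$ would be unchanged for $t\le x$ and for $t\ge x+1$. At $t=x+v$, with $v\in\mathcal I$, it would change by

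$$\frac{\theta\,\Gamma}{1+\theta G},\qquad\text{where}\quad G=\int_0^v g_t(u)\,du,\quad \Gamma=\int_0^v g_t(u)\{k(u)-z(t)\}\,du. \tag{4}$$

We shall see that the dependence of (4) on $\theta$ determines $G$, the distribution function of age. Natural fluctuations in a long record take the place of this experiment.

### 2.2 Estimators of $k$ and $g_t$

Write $\|h\|_j=\sum_{i\le j}\sup_{\mathcal I}\|h^{(i)}\|$. For an interval $J$, define the weak norm

$$|\rho|_J=\sup_{[u_1,u_2]\subseteq J}\Big|\int_{u_1}^{u_2}\rho\Big|.$$

Fix a large constant $M$ and an integer $r\ge2$. Call a recruitment function *admissible* if it is measurable with values in $[M^{-1},M]$. Let $\mathcal H$ be the class of $r$ times continuously differentiable functions $h'=(S',h'_1,h'_2,\dots)$ satisfying $\|h'\|_r\le M$, $S'\ge M^{-1}$, and $|h'_j|\le2^{-j}S'$.

Let $\kappa(h')$ be the largest $\kappa\ge0$ such that

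$$\kappa\inf_{\lambda\in\mathbb R}|\rho-\lambda R'|_{[-1,1]}\le\sup_{0\le t\le1}\operatorname{dist}\big\{(\rho*h')(t),\ \operatorname{span}(R'*h')(t)\big\} \tag{5}$$

for all admissible $R'$ and all bounded measurable $\rho$. It measures how well covariate distributions would determine relative recruitment if $h'$ were known. The estimator uses a bandwidth $b$ and a tolerance $\epsilon$, and is constructed as follows.

1. Fit a polynomial of degree $\lceil s\rceil$, by least squares, to the points $(i/m,\Psi(U_i))$ with $|i/m-t|\le b$. Let $\hat z(t)$ and $\hat z_1(t)$ be its value and slope at $t$.

2. Call $(h',R')$ a *candidate* if $h'\in\mathcal H$, $R'$ is admissible on $[-1,\tau]$, and $\max_i\|z'(i/m)-\hat z(i/m)\|<2\epsilon$. Choose a candidate $(\hat h,\tilde R)$ for which $\kappa(\hat h)$ is at least half the supremum over all candidates. Write $\hat S$, $\hat k$, $\tilde Y$, and $\tilde z$ for the associated functions.

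3. Following (3), project $\tilde Y(t)\hat z_1(t)-(\tilde R*\dot{\hat h})(t)$ onto the span of $\hat h(0)$, $\hat h(1)$, and $\tilde z(t)$. Let $\hat R(t)$ be the coefficient of $\hat h(0)$. For $1\le t\le\tau$, put
$$\hat g_t(v)=\hat R(t-v)\hat S(v)/\tilde Y(t),$$
truncated to $[0,M^4]$.

If there is no candidate, or the three vectors in step 3 are linearly dependent, give the undefined estimators fixed values. The search in step 2 may be confined to a countable set that is dense in $C^1\times L_1$, because $\kappa$ is continuous (Section A.1). The estimators can therefore be taken to be measurable.

## 3. THEORETICAL PROPERTIES

### 3.1 Rate of Convergence of $\hat g_t$ to $g_t$

We use three conditions.

**(C1)** $S>0$ on $\mathcal I$, and $S$ and $k$ have $r\ge2$ continuous derivatives there.

**(C2)** If $\nu$ is a finite signed measure on $\mathcal I$ and $\int P_v\,\nu(dv)=0$, then $\nu=0$.

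**(C3)** $R(t)=\Lambda\{\mu(t)+X(t)\}$. Here $X$ is a continuous, centered, stationary Gaussian process whose spectral density lies between two positive multiples of $(1+\omega^2)^{-s-1/2}$, for a noninteger $s>0$. The nonrandom functions $\mu$ and $\Lambda$ are bounded and have bounded derivatives of every order, with $\dot\Lambda>0$ and $\inf\Lambda>0$.

Positivity in (C1) corresponds to the assumption of EHT that the age density is bounded away from 0 on a compact support. Condition (C2) says that (1) would identify the age distribution if $P_v$ were known. It places no restriction on how quickly singular values decay. In (C3), $\mu$ can represent seasonal spawning, and none of $\mu$, $\Lambda$, or the spectral density is assumed known.

Put $q=(2s+4)/(r-1)$. We require that

$$q<\min(1,s^{-1}),\qquad b=m^{-1/(2s+3)},\qquad \epsilon=b^{d}\ \text{ with }\ s(1+q)<d<s+1. \tag{6}$$

For example, $r=7$ suffices when $s=\frac12$. Expectations below are taken over both recruitment and sampling.

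**Theorem 1.** *Assume (C1)–(C3) and (6). Let $M$ be so large that $h\in\mathcal H$ and $M^{-1}\le\Lambda\le M$. Then there is a constant $C$ such that, for all $1\le t\le\tau\le m$ and $v\in\mathcal I$,*

$$E\{\hat g_t(v)-g_t(v)\}^2+E\|\hat k-k\|_0^2\le C\big(m^{-2s/(2s+3)}+\tau^{-r/2}\big). \tag{7}$$

*Suppose also that $h$ extends analytically, with norm at most $M$, to the complex $M^{-1}$-neighborhood of $\mathcal I$, and that $\mathcal H$ is restricted to such functions. Then $\tau^{-r/2}$ may be replaced by $\exp(-c\tau^{1/3})$ for some $c>0$.*

The first term dominates once $\tau\ge m^{2/r}$ or, in the analytic case, once $\tau$ exceeds a large multiple of $(\log m)^3$. The ill-posedness of (1) and the dimension of $U$ affect only the constants.

### 3.2 Lower Bounds

Let $\bar P=\int_0^1P_v\,dv$. The next condition excludes covariates that reveal age exactly.

**(C4)** $P_v$ has a density $p_v$ with respect to $\bar P$, and $v\mapsto p_v$ is continuously differentiable as a map into $L_2(\bar P)$.

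By an *oracle estimator* we mean one that may use $S$, $P_v$, $\Lambda$, $\mu$, and the law of $X$, as well as the data. An independent reference sample of any size would add nothing to this information.

**Theorem 2.** *Assume (C1), (C3), and (C4). There is a constant $c>0$ such that, for all large $m$, all $1\le t\le\tau$, and every oracle estimator $\check g$,*

$$E\int_{\mathcal I}(\check g-g_t)^2\ge c\,m^{-2s/(2s+3)}.$$

Thus, in each individual model covered by both theorems, and for a record of the length just described, ignorance of growth and survival costs at most a constant factor. The position is very different if all sampling is done at once.

**Theorem 3.** *Assume (C1), (C3), and (C4), with $v\mapsto p_v$ analytic on $\mathcal I$. Suppose that the data are instead $N$ independent draws from $F_t$ at a single date $t$. There is a constant $c>0$ such that, for all large $N$ and every oracle estimator $\check g$,*

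$$E\int_{\mathcal I}(\check g-g_t)^2\ge c\,(\log N)^{-4s}.$$

To illustrate, let $P_v$ be normal with fixed variance and an analytic, strictly increasing mean, such as a von Bertalanffy curve. Let $S$ be positive and analytic, and assume (C3). Normal location mixtures are identifiable, and $p_v$ is analytic in $L_2(\bar P)$, so all three theorems apply. With $N$ lengths taken at one date and $P_v$ known, the risk is at least $c(\log N)^{-4s}$. With $N$ lengths spread over a large multiple of $(\log N)^3$ lifespans, and no aged fish, it is at most

$$C\{(\log N)^3/N\}^{2s/(2s+3)}.$$

The second bound uses no knowledge of normality or of the form of the growth curve.

### 3.3 Identifiability and the Role of the Conditions

**Theorem 4.** *Assume (C1)–(C3). With probability 1, $R$ has the following property. Let $(S',P')$ satisfy (C1), with $r=2$, and (C2). Let $R'$ be any measurable function bounded away from 0 and infinity. If $F'_t=F_t$ for all $t\ge0$, then $P'_v=P_v$ for all $v$, $g'_t=g_t$ almost everywhere for each $t\geq0$, and $\log(S'/S)$ is linear.*

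The linear ambiguity is the familiar one from age–period–cohort analysis (Holford 1983). It has no effect on the age density.

Some variation in recruitment is necessary. If $R$ is constant, then so is $F_t$, and ages can be relabeled by any smooth diffeomorphism of $\mathcal I$.

Nor can the maximum age simply be dropped from Theorem 4. Suppose that ages range over $[0,\infty)$, with $S$ integrable, and let $K(v)=\theta e^{-v}$ for small $\theta>0$. Using convolution on the half-line, put $h'=h+K*h$, and solve $R'+R'*K=R$ by a Neumann series. Then $R'$ is bounded away from 0 and infinity, and $R'*h'=R*h$, but $g'_t(0)<g_t(0)$. The new model inherits (C2), because $\int K<1$.

We have not treated an unknown maximum age, survival that decreases continuously to 0, or a record of fixed length. The constants in Theorem 1 depend on the model and come partly from compactness, so the theorem does not say how long a particular survey must run. The tuning uses $s$, and step 2 is a nonconvex search for which we do not provide an efficient algorithm.

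## APPENDIX: PROOFS

Positive constants $C$ and $c$, and those implicit in $O(\cdot)$, depend only on the true model, $\Psi$, $M$, $r$, and $d$.

### A.1 Recovering Recruitment When $h$ Is Known

Integration by parts gives, for continuously differentiable $f$,

$$\Big\|\int_J\rho f\Big\|\le|\rho|_J\Big(\sup_J\|f\|+\int_J\|\dot f\|\Big). \tag{A.1}$$

If $\rho_n\to\rho$ weak\* in $L_\infty(J)$, with $J$ bounded, then the primitives converge uniformly and so $|\rho_n-\rho|_J\to0$. By (A.1) and approximation, $\rho_n*f\to\rho*f$ uniformly for every continuous $f$.

The quantity $\kappa(h')$ is defined for every continuously differentiable $h'$ with $S'>0$. It is the infimum of the right side of (5) over pairs with $|\rho|=\inf_\lambda|\rho-\lambda R'|=1$. By (A.1), it is therefore continuous in $\|\cdot\|_1$.

The first lemma uses the compactness–uniqueness method of control theory (see, e.g., Bardos, Lebeau, and Rauch 1992).

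**Lemma A.1.** *Under (C1) and (C2), $\kappa(h)>0$, whatever the value of $M$.*

*Proof.* Otherwise there are admissible $R_n$, bounded $\rho_n$, and scalar functions $\zeta_n$ such that

$$|\rho_n|_{[-1,1]}=\inf_\lambda|\rho_n-\lambda R_n|_{[-1,1]}=1$$

and $\rho_n*h-\zeta_n\,(R_n*h)\to0$ uniformly on $[0,1]$. Let $\Phi_n(t)=\int_{-1}^t\rho_n$, so that $|\Phi_n|\le1$. Integrating by parts,

$$\Phi_n(t)h(0)-\Phi_n(t-1)h(1)-\zeta_n(t)(R_n*h)(t)=-(\Phi_n*\dot h)(t)+o(1).$$

Along a subsequence, $R_n\to R_0$ and $\Phi_n\to\Phi$ weak\*, and then both convolutions converge uniformly.

By (C2), the vectors $h(0)$, $h(1)$, and $(R_0*h)(t)$ are linearly independent. By continuity, their Gram matrix is uniformly invertible for $t\in[0,1]$. Hence the three coefficients converge uniformly. In particular, $\Phi_n\to\Phi$ uniformly on $[-1,1]$, and $\zeta_n$ has a limit $\zeta$.

Because $h$ has two continuous derivatives, $R_0*h$ and $\Phi*\dot h$ are Lipschitz. Solving the limiting equation for its coefficients shows that $\Phi$ is Lipschitz. Thus $\rho=\dot\Phi$ is bounded, and $\rho*h=\zeta\,(R_0*h)$. By (C2), $\rho=\zeta(t)R_0$ almost everywhere on $[t-1,t]$ for each $t$. These intervals overlap, so $\zeta$ equals a constant $\lambda$. It follows that $|\rho_n-\lambda R_n|_{[-1,1]}\to0$, a contradiction. ∎

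Let $1\le u_2-u_1\le4$. Cover $[u_1,u_2]$ by at most four unit subintervals and apply (5) to each. Consecutive recruitment intervals overlap in length at least 1, which controls the differences between the values of $\lambda$. Hence, for admissible $R'$ and $\kappa(h')>0$,

$$\inf_\lambda|\rho-\lambda R'|_{[u_1-1,u_2]}\le\frac C{\kappa(h')}\sup_{[u_1,u_2]}\operatorname{dist}(\rho*h',\operatorname{span}R'*h'). \tag{A.2}$$

The functions $z'$, $k'$, and $g'_t$ are unchanged if $(h',R')$ is replaced by

$$h^\circ(v)=e^{\alpha+\beta v}h'(v),\qquad R^\circ(t)=\lambda e^{\beta(t-u_1)}R'(t),\qquad\lambda>0. \tag{A.3}$$

Choose $\alpha$ and $\beta$ so that the leading coordinate of $h^\circ$ agrees with $S$ at 0 and 1. Define

$$\Delta=h^\circ-h,\qquad D=D(h')=\|\Delta\|_1.$$

For $h'\in\mathcal H$, the quantities $\alpha$, $\beta$, and $\|\Delta\|_r$ are bounded.

Suppose that $R$ and $R'$ are admissible and that $\|z'-z\|\le\varepsilon$ on $[u_1,u_2]$. With $\lambda=1$, the vector $R^\circ*h$ lies within $C(\varepsilon+D)$ of the span of $R*h$. Apply (A.2) with the true $h$. If $\varepsilon+D$ is small, then we can choose $\lambda$ in (A.3), bounded away from 0 and infinity, so that

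$$|R^\circ-R|_{[u_1-1,u_2]}\le C(\varepsilon+D). \tag{A.4}$$

### A.2 Exact Identification

Here and in Section A.4, $R$ denotes a nonrandom admissible function on $[-1,4]$. Say that $h'$ *reproduces $R$ within $\varepsilon$* if there is an admissible $R'$ with $\sup_{[0,4]}\|z'-z\|\le\varepsilon$. By weak\* compactness of the admissible functions, this relation is preserved under simultaneous limits: uniform in $h'$, weak\* in $R$, and numerical in $\varepsilon$.

Fix a nondegenerate compact interval $\mathcal K$ inside the range of $\Lambda$.

**Lemma A.2.** *Let $h'$ be continuously differentiable, with $S'>0$ and $\kappa(h')>0$. If $h'$ reproduces exactly every continuous $R$ with values in $\mathcal K$, then $k'=k$ and $\log(S'/S)$ is linear.*

*Proof.* By taking limits, $h'$ also reproduces step functions with values in $\mathcal K$. Let $R$ be a constant interior to $\mathcal K$, and let $R'$ reproduce it. For $x\in[1,2]$ and small $\theta\ne0$, let $R'_\theta$ reproduce $R(1+\theta1_{(x,4]})$.

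The two versions of $z$ agree on $[0,x]$ and on $[x+1,4]$. By (A.2), $R'_\theta/R'$ is constant almost everywhere on each of $[-1,x]$ and $[x,4]$. Therefore $R'_\theta$ is proportional to $R'(1+\theta'1_{(x,4]})$, for some $\theta'=\theta'(x,\theta)>-1$. Applying (4) to both models gives

$$\frac{\theta\Gamma}{1+\theta G}=\frac{\theta'\Gamma'}{1+\theta'G'}\qquad\text{at }t=x+v,\quad 0<v<1.$$

By (C2), $\Gamma\ne0$, and so $\theta'\ne0$. Consequently $\Gamma'=\lambda(v)\Gamma$, where $\lambda(v)$ does not depend on $\theta$, and

$$1/\theta'+G'=\lambda(v)(1/\theta+G).$$

Subtracting this equation at two values of $\theta$ shows that $\lambda$ does not depend on $v$. Hence neither does $G'-\lambda G$. Both $G$ and $G'$ tend to 0 as $v\to0$ and to 1 as $v\to1$. So $\lambda=1$, $G'=G$, and $\Gamma'=\Gamma$.

Now take $x=2-v$. For every $v\in(0,1)$ we obtain $\int_0^vg'_2=\int_0^vg_2$ and $\int_0^vg'_2k'=\int_0^vg_2k$. Thus $k'=k$. Then (C2) gives $g'_t=g_t$ for all $t\in[0,4]$.

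Put $\chi=\log(S'/S)$. Since $R$ is constant, $\log R'(t-v)+\chi(v)$ is almost everywhere constant in $v$, for each $t$. Comparing $t=2$ with $t=2+u$ shows that $\chi(v+u)-\chi(v)$ does not depend on $v$. Hence $\chi$ is linear. ∎

### A.3 Gaussian Properties, and Proof of Theorem 4

Let $Q$ be the law of $X$ on $C[-1,4]$. We use standard facts about Gaussian measures (Bogachev 1998). By (C3), the Cameron–Martin space of $X$ on the line is the Sobolev space of order $s+\frac12$, with an equivalent norm. Hence $Q$ has full support. If $\phi$ has Cameron–Martin norm at most $L$, then the Cameron–Martin formula and the Cauchy–Schwarz inequality give

$$\Pr(X+\phi\in B)\le e^{L^2/2}Q(B)^{1/2}. \tag{A.5}$$

Fix a smooth, nonzero function $\phi$ supported on $[0,1]$, with $0\le\phi\le1$. Define the *pulses*

$$\phi_{x,w}(t)=w^s\phi\{(t-x)/w\},\qquad 0<w\le1.$$

Their Sobolev norms of order $s+\frac12$ are bounded. After multiplying $\phi$ by a small constant, we may assume that all pulses have Cameron–Martin norm at most $\frac12$.

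Call the restriction of $(\mu+X)(6j+\cdot)$ to $[-1,4]$ the $j$th *block*, for $j\ge0$.

**Lemma A.3.** *If $B$ is a Borel set with $Q(B)\le1-\eta$, then the probability that the first $n$ blocks all lie in $B$ is at most $\exp(-c\eta^2n)$.*

*Proof.* We use theorem 1 of Chen, Dafnis, and Paouris (2015). It states that if $(Z_1,\dots,Z_n)$ is a centered Gaussian vector whose covariance is at most $p$ times its block-diagonal part, then

$$E\prod_j f_j(Z_j)\le\prod_j\{Ef_j(Z_j)^p\}^{1/p}$$

for nonnegative measurable $f_j$.

Multiply the covariance function of $X$ by a smooth, nonzero, positive-definite function supported on $[-1,1]$. This convolves the spectral density with a nonnegative, rapidly decreasing function, and so changes it by a factor bounded away from 0 and infinity. Under the new covariance the blocks are independent. Comparing quadratic forms, we see that the covariance condition holds for all finite-dimensional marginals of the centered blocks, with $p$ independent of $n$. The inequality extends from cylinder sets to Borel sets by approximation in measure.

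After multiplication by a smooth cutoff, the functions $\mu(6j+\cdot)$ have bounded Cameron–Martin norms. By (A.5), each block lies outside $B$ with probability at least $c\eta^2$. The probability in the lemma is therefore at most $(1-c\eta^2)^{n/p}$. ∎

*Proof of Theorem 4.* Apply Lemma A.3 to the complements of a countable base of open balls. With probability 1, the blocks are dense in $C[-1,4]$. Given a competing model, choose $M$ so that both $R$ and $R'$ are admissible. Then $h'$ reproduces exactly the recruitment on every block, and hence every continuous function with values in $\mathcal K$. Lemma A.1 gives $\kappa(h')>0$, so Lemma A.2 applies. Finally, $k'=k$ implies $P'_v=P_v$, and (C2) then implies $g'_t=g_t$. ∎

### A.4 Stability of the Identification

Let $\mathcal H_0=\{h'\in\mathcal H:\kappa(h')\ge\kappa(h)/2\}$. Let $B(h',\varepsilon)$ be the closed set of $\xi\in C[-1,4]$ such that $h'$ reproduces $\Lambda(\xi)$ within $\varepsilon$. The next lemma is the main step in the proof of Theorem 1.

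**Lemma A.4.** *Assume that $q<1$. There are constants $\eta,C>0$ such that, for all $h'\in\mathcal H_0$ and $\varepsilon>0$,*

$$Q\{B(h',\varepsilon)\}>1-\eta\quad\text{implies}\quad D(h')\le C\varepsilon^{1/(1+q)}.$$

*Proof. Step 1: Localization.* We claim that, given $D_0>0$, the hypothesis implies $D\le D_0$ once $\eta$ and $\varepsilon$ are small enough. If not, there are $h^{[n]}\in\mathcal H_0$ with $D(h^{[n]})>D_0$ and $Q\{B(h^{[n]},1/n)\}\to1$.

Members of $\mathcal H$ take values in a fixed compact subset of $\ell_2$. The Arzelà–Ascoli theorem and the interpolation inequality

$$\|f\|_1\le C\|f\|_0^{1-1/r}\|f\|_r^{1/r} \tag{A.6}$$

give a subsequence converging in $\|\cdot\|_1$. Its limit $h'$ satisfies $\kappa(h')>0$ and $D(h')\ge D_0$. Since $Q$ has full support, every $\xi$ is a limit of points of $B(h^{[n]},1/n)$. So $h'$ reproduces every $\Lambda(\xi)$ exactly, and Lemma A.2 gives $D(h')=0$. This contradiction proves the claim.

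Because $D$ is bounded, the lemma is trivial if $\varepsilon$ is bounded away from 0 or if $D\le\varepsilon$. We may therefore assume that $\varepsilon<D\le D_0$, with $D_0$ as small as we please. Put $\varepsilon_1=\varepsilon+D^2$.

*Step 2: Linearization.* For each $R$ that is reproduced within $\varepsilon$, fix $R^\circ$ as in (A.4), with $[u_1,u_2]=[0,4]$. Let $Y^\circ$ be the leading coordinate of $R^\circ*h^\circ$. Put $\rho=R^\circ-R$ and $\zeta=Y^\circ/Y-1$. By (A.1) and (A.4), $\zeta=O(D)$ and $\rho*\Delta=O(D^2)$. Since $R^\circ*h^\circ=(1+\zeta)y+O(\varepsilon)$, we have

$$R*\Delta=\zeta y-\rho*h+O(\varepsilon_1)\qquad\text{on }[0,4]. \tag{A.7}$$

*Step 3: Response to a pulse.* Let $x\in[1,\frac32]$ and $w\le\frac14$. Let $A\ge0$ be supported on $[x,x+w]$, with mass $a=\int A$ between $cw^{s+1}$ and $Cw^{s+1}$. Suppose that both $R$ and $R+A$ are reproduced within $\varepsilon$. Write $(\rho_1,\zeta_1)$ for the functions attached to $R+A$, and put $\sigma=\rho_1-\rho$. Subtracting the two versions of (A.7) gives

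$$A*\Delta=(\zeta_1-\zeta)y+\zeta_1\,(A*h)-\sigma*h+O(\varepsilon_1). \tag{A.8}$$

The two terms involving $A$ are $O(aD)$, and they vanish on $[0,x]$ and on $[x+w+1,4]$. Apply (A.2) on each of these intervals and on $[0,4]$, and compare the three resulting multipliers. We obtain constants $\lambda_-$ and $\lambda_+$ such that

$$|\sigma-\lambda_-R|_{[-1,x]}+|\sigma-\lambda_+R|_{[x+w,4]}=O(\varepsilon_1),\qquad|\sigma-\lambda_\pm R|_{[-1,4]}=O(aD+\varepsilon_1).$$

The leading coordinate of (A.8) then shows that $\zeta_1-\zeta=\lambda_-+O(aD+\varepsilon_1)$.

Take $v\in[w,1]$ and $t=x+v$, and define $y^+(v)=\int_0^vR(t-u)h(u)\,du$. Split the convolution $\sigma*h$ at the birth dates $x$ and $x+w$. Using (A.1) on each piece,

$$(\sigma*h)(t)=\lambda_-y(t)+(\lambda_+-\lambda_-)y^+(v)+h(v)\int_x^{x+w}(\sigma-\lambda_+R)+O(awD+\varepsilon_1).$$

Also, because $a\le Cw$,

$$(A*\Delta)(t)=a\Delta(v)+O(awD),$$

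$$\zeta_1(t)(A*h)(t)=a\{\zeta(t)+\lambda_-\}h(v)+O(awD+\varepsilon_1).$$

Substitute these into (A.8) and divide by $a$. With $\varepsilon_2=wD+\varepsilon_1w^{-s-1}$, the result is

$$\Delta(v)=\{\zeta(x+v)+\gamma_1\}h(v)+\gamma_2\,y^+(v)+\gamma_3(v)\,y(x+v)+O(\varepsilon_2), \tag{A.9}$$

where $\gamma_1$, $\gamma_2$, and $\gamma_3(v)$ are scalars, and the first two do not depend on $v$.

*Step 4: Two recruitment histories.* Consider two functions with values in $\mathcal K$, one constant and the other proportional to $e^{\theta t}$, with $\theta\ne0$. The five measures

$$\delta_{1/2},\qquad du,\qquad 1_{[0,1/2]}\,du,\qquad e^{-\theta u}du,\qquad e^{-\theta u}1_{[0,1/2]}\,du$$

are linearly independent on $\mathcal I$. By (C2), so are the five vectors consisting of $h(\frac12)$ and the two versions of each of $y^+(\frac12)$ and $y(x+\frac12)$. Likewise, for every $v\in\mathcal I$, the vector $h(v)$ and the two versions of $y(x+v)$ are linearly independent.

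By continuity there are open balls $\mathcal N_1,\mathcal N_2\subset C[-1,4]$ such that these Gram matrices remain uniformly invertible when the two histories are replaced by $\Lambda(\xi_1)$ and $\Lambda(\xi_2)$, with $\xi_i\in\mathcal N_i$. Each history may have its own $x\in[1,\frac32]$. Decrease $\eta$ so that $\eta+3\eta^{1/2}<\min_iQ(\mathcal N_i)$.

Let $1/\delta\ge2$ be an integer, and put $w=\delta^2$. By (A.5), applied to the complement of $B(h',\varepsilon)$, there are $\xi_i\in\mathcal N_i$ such that

$$\xi_i,\qquad\xi_i+\phi_{1,w},\qquad\xi_i+\phi_{1+\delta,w}$$

all lie in $B(h',\varepsilon)$. Since $\dot\Lambda$ is bounded away from 0 on compact sets, step 3 applies to $R=\Lambda(\xi_i)$ with $x=1$ and with $x=1+\delta$.

Subtract (A.9) for the second history from (A.9) for the first. Taking $v=\frac12$ shows that both values of $\gamma_2$ are $O(\varepsilon_2)$. The same subtraction at general $v$ then gives $\gamma_3(v)=O(\varepsilon_2)$. Thus, for the first history,

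$$\Delta(v)=\{\zeta(x+v)+\gamma_{1,x}\}h(v)+O(\varepsilon_2),\qquad x\in\{1,1+\delta\},\quad w\le v\le1, \tag{A.10}$$

with the same function $\zeta$ for both values of $x$.

*Step 5: Conclusion.* Let $\chi$ be the leading coordinate of $\Delta$ divided by $S$. It has Lipschitz constant $O(D)$, and our normalization gives $\chi(0)=\chi(1)=0$. By (A.10), $\Delta=\chi h+O(\varepsilon_2)$ on $[w,1]$. Moreover, for some constant $\gamma$,

$$\chi(v+\delta)-\chi(v)=\gamma+O(\varepsilon_2),\qquad w\le v\le1-\delta.$$

Summing over $v=\delta,2\delta,\dots,1-\delta$, and using $\chi(\delta)=O(\delta D)$, gives $\gamma/\delta=O(\delta D+\varepsilon_2/\delta)$. Partial sums give the same bound for $\chi$ at multiples of $\delta$. The Lipschitz bound on $\Delta$ then yields

$$\|\Delta\|_0\le C(\delta D+\varepsilon_2/\delta)\le C(\delta D+\varepsilon_1\delta^{-2s-3}).$$

On the other hand, (A.6) gives $\|\Delta\|_0\ge cD^{1+1/(r-1)}$. Choose $\delta$ within a factor 2 of a sufficiently small fixed multiple of $D^{1/(r-1)}$. The term $C\delta D$ can then be absorbed, leaving

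$$D^{1+q}\le C(\varepsilon+D^2).$$

Because $q<1$, the term $CD^2$ can also be absorbed if $D_0$ is small. ∎

### A.5 Proof of Theorem 1

The estimators and their targets are bounded, so we may assume that $m$ and $\tau$ are large.

*Smoothing.* Let $l=\lfloor s\rfloor$. By (C3), increments of $X^{(l)}$ over a distance $u\le1$ have $L_p$ norm at most $C_pu^{s-l}$, for every $p$. The chain rule and Hölder's inequality give the same bound for $R^{(l)}$. Because $\dot y(t)=R(t)h(0)-R(t-1)h(1)+(R*\dot h)(t)$ and $Y\ge M^{-2}$, the bound also holds for $z^{(l+1)}$. The Taylor remainder of $z$, after degree $l+1$ and over a distance at most $b$, therefore has $L_p$ norm at most $C_pb^{s+1}$.

The weights defining $\hat z(t)$ and $b\hat z_1(t)$ have bounded absolute sums, and sums of squares of order $(mb)^{-1}=b^{2s+2}$, uniformly up to the boundary (see Tsybakov 2009, sec. 1.6). The summands are bounded and, given $R$, independent. Hence, uniformly in $t\in[0,\tau]$,

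$$E\|\hat z(t)-z(t)\|^p\le C_pb^{p(s+1)},\qquad E\|\hat z_1(t)-\dot z(t)\|^2\le Cb^{2s}. \tag{A.11}$$

Let $\mathcal E_1$ be the event that $\max_i\|\hat z(i/m)-z(i/m)\|\le\epsilon$. There are at most $m^2$ dates and $d<s+1$, so taking $p$ large gives $\Pr(\mathcal E_1^c)=O(m^{-1})$.

On $\mathcal E_1$ the true model is a candidate, and so $\hat h\in\mathcal H_0$. Since $z$ and $\tilde z$ have bounded Lipschitz constants, we also have $\sup_{[0,\tau]}\|\tilde z-z\|\le4\epsilon$. In particular, the first $\lfloor\tau/6\rfloor$ blocks all lie in $B(\hat h,4\epsilon)$.

*Estimation of $h$.* Put $\delta_\tau=\tau^{-r/2}$ and $\varepsilon=\epsilon+\delta_\tau$. Only $O(\log\tau)$ coordinates matter at accuracy $\delta_\tau$, and each lies in a ball of $C^r(\mathcal I)$. Such a ball has uniform entropy $O(u^{-1/r})$ at accuracy $u$ (van der Vaart and Wellner 1996, thm. 2.7.1). So $\mathcal H_0$ has a $\delta_\tau$-net in $\|\cdot\|_0$ with log-cardinality $O(\tau^{1/2}\log^2\tau)$. If $h''$ is a net point nearest to $\hat h$, then, for suitable constants,

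$$B(\hat h,4\epsilon)\subseteq B(h'',C_1\varepsilon)\subseteq B(\hat h,C_2\varepsilon).$$

Let $\mathcal E_2$ be the event that $Q\{B(h'',C_1\varepsilon)\}>1-\eta$ for every net point $h''$ for which this set contains the first $\lfloor\tau/6\rfloor$ blocks. By Lemma A.3 and a union bound, $\Pr(\mathcal E_2^c)\le e^{-c\tau}$. On $\mathcal E_1\cap\mathcal E_2$, Lemma A.4 and (6) give

$$D=D(\hat h)\le C\varepsilon^{1/(1+q)}\le C\big(b^s+\delta_\tau^{1/2}\big). \tag{A.12}$$

Since $\|\hat k-k\|_0\le CD$, this proves the assertion about $\hat k$.

*Estimation of $g_t$.* Apply (A.3) to $(\hat h,\tilde R)$. At date $u$, the vector projected in step 3 of Section 2.2 is multiplied by $\lambda e^{\alpha+\beta(u-u_1)}$ and altered by a multiple of $\tilde z(u)$. So $\hat R$ transforms exactly as $\tilde R$ does, and $\hat g_t$ is unchanged. By (A.4), applied on $[t-1,t]$, we may therefore assume that on $\mathcal E_1\cap\mathcal E_2$,

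$$\|\hat h-h\|_1=D,\qquad|\tilde R-R|_{[t-2,t]}\le C(D+\epsilon),$$

with $\tilde R$ bounded on $[t-2,t]$. By (A.1), each of $\tilde Y-Y$, $\tilde z-z$, and $\tilde R*\dot{\hat h}-R*\dot h$ is $O(D+\epsilon)$ on $[t-1,t]$.

By (C2) and weak\* compactness, the Gram matrix of $h(0)$, $h(1)$, and $z(u)$ is invertible uniformly over admissible $R$. Comparing the projection with (3), we obtain

$$|\hat R(u)-R(u)|\le C\{D+\epsilon+\|\hat z_1(u)-\dot z(u)\|\},\qquad u\in[t-1,t].$$

The same bound, with $u=t-v$, holds for $|\hat g_t(v)-g_t(v)|$. Truncation cannot increase the error, because $0\le g_t\le M^4$. Now (7) follows from (A.11), (A.12), and the bounds on $\Pr(\mathcal E_1^c)$ and $\Pr(\mathcal E_2^c)$.

*The analytic case.* Chebyshev coefficients now decay geometrically. At accuracy $\delta_\tau$ only $O\{\log^2(1/\delta_\tau)\}$ bounded scalar coefficients matter, so the net has log-cardinality $O\{\log^3(1/\delta_\tau)\}$. The same proof applies with $\delta_\tau=\exp(-c\tau^{1/3})$ and $c$ small. ∎

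### A.6 Proof of Theorem 2

Take $M$ so that $S$ and $\Lambda$ have values in $[M^{-1},M]$. The density of $F_t$ with respect to $\bar P$ is $f_t=\int g_t(v)p_v\,dv\ge M^{-4}$. Hence the Kullback–Leibler divergence between two such densities is at most $M^4$ times their squared $L_2(\bar P)$ distance.

We use a randomized form of Le Cam's two-point bound. Suppose that $(R,R^*)$ is exchangeable, and that the data distributions given $R$ and given $R^*$ are always within $\frac12$ in total variation. Then, for any interval $J\subseteq\mathcal I$,

$$E\int_J(\check g-g_t)^2\ge\tfrac18E\int_J(g_t-g_t^*)^2. \tag{A.13}$$

This follows by adding the two equal risks and integrating against the minimum of the two data distributions.

Divide $[t-1,t]$ into cells of equal length $w$, within a factor 2 of $c_0m^{-1/(2s+3)}$. Fix a cell $[x,x+w]$, and let $J$ be the corresponding interval of ages at date $t$. Because pulses have Cameron–Martin norm at most $\frac12$, we may represent

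$$X=X_0+\xi_1\phi_{x,w/2}+\xi_2\phi_{x+w/2,w/2},$$

where $X_0$ is Gaussian, $\xi_1$ and $\xi_2$ are standard normal, and all three are independent. Let $\mathcal E$ be the event that $|\xi_1|,|\xi_2|\le1$ and $\sup_{[t-1,t]}|X_0|\le C_0$. For a large fixed $C_0$, $\Pr(\mathcal E)\ge c$. We work conditionally on $\mathcal E$.

Put $Z=w^{-s-1}\int_x^{x+w}R$. Given $(X_0,Z)$, draw a conditionally independent copy $(\xi_1^*,\xi_2^*)$ of $(\xi_1,\xi_2)$, and let $R^*$ be the resulting recruitment. Then $R-R^*$ is supported on the cell, is $O(w^s)$, and integrates to 0.

By (C4), the two covariate densities differ in $L_2(\bar P)$ by $O(w^{s+1})$ at dates in $[x,x+w]\cup[x+1,x+1+w]$. They differ by $O(w^{s+2})$ at intervening dates, and agree elsewhere. The total divergence is therefore $O(mw^{2s+3})$. For small $c_0$, Pinsker's inequality shows that (A.13) applies.

On $\mathcal E$, both partial derivatives of $Z$ with respect to $(\xi_1,\xi_2)$ lie between positive constants. So, given $X_0$, the pair $(\xi_1,Z)$ has a bounded density, and $Z$ lies in an interval of bounded length. It follows that $\Pr(|\xi_1-\xi_1^*|\le u)\le Cu$.

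Consequently, with probability at least $\frac12$, $\int(R-R^*)^2\ge cw^{2s+1}$. The denominators of $g_t$ and $g_t^*$ differ by only $O(w^{s+1})$, so on this event $\int_J(g_t-g_t^*)^2\ge cw^{2s+1}$. Apply (A.13), remove the conditioning, and sum over the $1/w$ cells. The risk is at least $cw^{2s}$. ∎

### A.7 Proof of Theorem 3

By analyticity, $p_v$ is uniformly within $1/N$ of a polynomial in $v$ of degree $O(\log N)$ with coefficients in $L_2(\bar P)$. Thus every possible $f_t$ is within $1/N$ of a bounded subset of a fixed space of dimension $O(\log N)$. We can therefore partition the possible values of $(f_t,Y(t))$ into $L\le\exp(C\log^2N)$ cells of diameter $O(1/N)$.

Let $X^*$ be a conditionally independent copy of $X$, given the cell. The divergence between the two data distributions is $O(1/N)$, so (A.13) applies.

Consider the first $n$ orthonormal sine functions on $[t-1,t]$, extended by 0. A linear combination of unit norm has a derivative of $L_2$ norm at most $\pi n$. At least three quarters of its Fourier energy therefore lies in $|\omega|\le2\pi n$. By (C3), the first $n$ sine coefficients of $X$ have covariance at least $cn^{-2s-1}$ times the identity.

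Their joint density is accordingly at most $(Cn^{s+1/2})^n$. A ball of radius $u$ in $\mathbb R^n$ has volume at most $(Cun^{-1/2})^n$. Hence, for a small constant $c_1$, every ball of radius $c_1n^{-s}$ in $L_2[t-1,t]$ contains $X$ with probability at most $e^{-n}$. Summing over cells,

$$\Pr\big(\|X-X^*\|_{L_2[t-1,t]}\le c_1n^{-s}\big)\le Le^{-n}.$$

This is at most $\frac14$ when $n$ is the integer part of a large multiple of $\log^2N$.

So, with probability at least $\frac12$, the distance exceeds $c_1n^{-s}$ and both paths are bounded by a fixed constant on $[t-1,t]$. On that event $\dot\Lambda$ is bounded below over the relevant range, and the two values of $Y(t)$ differ by $O(1/N)$. Therefore

$$\int_{\mathcal I}(g_t-g_t^*)^2\ge cn^{-2s}\ge c(\log N)^{-4s},$$

and (A.13) completes the proof. ∎
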